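# Almost Sure Strong Convergence Theorems for Affine Nonexpansive Mappings in Banach Spaces of Nontrivial Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Das–Debata iteration for two affine nonexpansive mappings with a common fixed point. In a reflexive, strictly convex Banach space of nontrivial type, and hence in every uniformly convex space, the iterates converge strongly for almost every choice of coefficients in $[a,b]\subset(0,1)$. Neither compactness nor commutativity is assumed. More generally, in a space of nontrivial type, products of independent, uniformly averaged affine mappings converge strongly to common fixed points almost surely, from every initial time and point, exactly when their expectations do. For identically distributed mappings of this kind on a bounded convex set, we prove convergence in distribution when the space is also reflexive. We further show that uniform asymptotic regularity in distribution characterizes nontrivial type, and we find its exact exponent in infinite dimensions. In the first result, "almost every" cannot be replaced by "every", and the type assumption cannot be dropped.

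## 1. Introduction

Suppose that $C$ is a nonempty closed convex set in a real Banach space $E$. A self-mapping $T$ of $C$ is *nonexpansive* if it does not increase distances, and *affine* if it preserves convex combinations. Its fixed point set is written $F(T)$. To find a common fixed point of two self-mappings $S,T$ of $C$, Das and Debata [5] introduced the scheme $x_1\in C$,
$$x_{n+1}=\alpha_nS[\beta_nTx_n+(1-\beta_n)x_n]+(1-\alpha_n)x_n,\qquad n\ge1. \tag{1.1}$$
Takahashi and Tamura [21] studied (1.1) for nonexpansive $S,T$ with a common fixed point and $\alpha_n,\beta_n\in[a,b]$, where $0<a<b<1$. They obtained weak convergence in uniformly convex spaces with Opial's condition or a Fréchet differentiable norm. They also obtained strong convergence in strictly convex spaces when $S(C)\cup T(C)$ lies in a compact subset of $C$. By an example of Genel and Lindenstrauss [11], compactness cannot be omitted for general nonexpansive mappings. For a single affine mapping in a reflexive space it is unnecessary, because the mean ergodic theorem takes its place; see Dotson [8]. That argument depends on the steps of the iteration commuting with each other. For two affine mappings and variable coefficients they need not commute.

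Products of noncommuting operators have been studied by many authors. Dye, Khamsi and Reich [9] proved weak convergence for a class of linear contractions in smooth reflexive spaces. Strong convergence can fail even for three orthogonal projections; see Kopecká and Müller [16]. For finitely many orthogonal projections it does hold for almost every order, as Melo, da Cruz Neto and de Brito [19] showed; see also Kwapień and Mycielski [17]. In reflexive spaces, the random ergodic theorem of Beck and Schwartz [3] gives strong convergence of Cesàro means, but not of the products themselves. When there is no common fixed point, Hermer, Luke and Sturm [12] proved convergence in distribution for random averaged mappings in Euclidean spaces, provided that an invariant measure exists. We know of no earlier theorem giving strong convergence of noncommuting random averaged iterates in an arbitrary uniformly convex space without a compactness or regularity assumption.

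In this paper, we treat affine nonexpansive mappings in Banach spaces of nontrivial type. We first show that products of independent, uniformly averaged affine mappings converge strongly to common fixed points almost surely whenever their expectations do so from every initial time and point. It follows that, if the space is also reflexive and strictly convex and $S,T$ are affine with a common fixed point, then (1.1) converges strongly for almost all coefficients in $[a,b]$. The proof uses Pisier's $K$-convexity theorem [20] in place of a modulus of convexity. Next, for identically distributed mappings on bounded sets, we remove the common fixed point and prove convergence in distribution in reflexive spaces of nontrivial type. We also show that the uniform asymptotic regularity which holds for one mapping in all normed spaces [2] extends to random affine mappings precisely in the spaces of nontrivial type. Finally, we show that exceptional coefficients exist even in Hilbert space, and that in a certain reflexive, strictly convex space with Opial's condition almost all coefficients are exceptional.

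## 2. Preliminaries

We write $I$ for the identity mapping and $\mathbb E$ for expectation. Random vectors are strongly measurable, and their expectations are Bochner integrals. A continuous affine mapping on $C$ commutes with expectations of bounded $C$-valued random vectors whose images are bounded, because its graph is closed and convex. A bounded martingale in a reflexive space converges almost surely and in $L^1$; see [7].

Let $\delta_1,\delta_2,\dots$ be independent symmetric random signs. For $v=(v_1,\dots,v_N)\in E^N$ and $J\subset\{1,\dots,N\}$, put
$$\rho_J(v)=\mathbb E\Big\|\sum_{n\in J}\delta_nv_n\Big\|,\qquad \rho(v)=\rho_{\{1,\dots,N\}}(v).$$
Then $\rho$ is a norm on $E^N$, and it does not increase when the entries are multiplied by numbers in $\{-1,0,1\}$. The space $E$ has *nontrivial type* if $\rho(v)\le c'(\sum\|v_n\|^p)^{1/p}$ for some $p>1$, some constant $c'$ and all finite sequences $v$. It has *cotype* $q\in[2,\infty)$ with constant $c\ge1$ if always
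$$\Big(\sum_n\|v_n\|^q\Big)^{1/q}\le c\,\rho(v).$$
By Kahane's inequality these are the usual notions; see [6]. Every space isomorphic to a uniformly convex space is reflexive and has nontrivial type. We say that $\ell_r$ is *finitely representable* in $E$ if $E$ contains a $(1+\varepsilon)$-isomorphic copy of $\ell_r^m$ for all $m$ and all $\varepsilon>0$.

In the following lemma, (i) and (ii) are found in Maurey and Pisier [18], and (iii) follows from Pisier's $K$-convexity theorem [20]; see also [6, Chapters 13 and 14].

**Lemma 2.1.** *For a Banach space $E$ the following hold:*

(i) *$E$ has nontrivial type if and only if $\ell_1$ is not finitely representable in $E$, and then $E$ has some finite cotype;*

(ii) *if $E$ is infinite dimensional and the infimum $q_E$ of its cotypes is finite, then $\ell_{q_E}$ is finitely representable in $E$;*

(iii) *if $E$ has nontrivial type, there is $K$ such that, for every $N$ and every $g:\{-1,1\}^N\to E$, the vectors $v_n=\mathbb E[\delta_ng(\delta)]$ satisfy $\rho(v)\le K\max\|g\|$.*

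If $E$ has cotype $q$ with constant $c$ and $J_1,\dots,J_k$ are disjoint, then
$$\Big(\sum_{j=1}^k\rho_{J_j}(v)^q\Big)^{1/q}\le c\,\rho(v). \tag{2.1}$$
Indeed, put $y_j=\sum_{n\in J_j}\delta_nv_n$ and take new independent signs $\delta_j'$. The left side is at most
$$\mathbb E\Big(\sum_j\|y_j\|^q\Big)^{1/q}\le c\,\mathbb E\Big\|\sum_j\delta'_jy_j\Big\|=c\,\rho_{J_1\cup\dots\cup J_k}(v)\le c\,\rho(v).$$

For a function of independent random variables $\omega_1,\dots,\omega_N$, let $\mathbb E_J$ denote integration over the variables $\omega_n$ with $n\in J$. The next lemma is a version for general product spaces of an inequality of Ivanisvili, van Handel and Volberg [15]. The proof follows their idea.

**Lemma 2.2.** *Let $E$ have cotype $q$ with constant $c$. Let $f,h_1,\dots,h_N$ be bounded $E$-valued functions of independent random variables $\omega_1,\dots,\omega_N$ such that $f-h_n$ does not depend on $\omega_n$. Then, for every $J\subset\{1,\dots,N\}$,*
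$$\mathbb E\|f-\mathbb E_Jf\|\le 8qc\,\mathbb E\rho_J(h).$$

*Proof.* For $0<t<1$, let $A$ be a random subset of $J$ which contains each element independently with probability $t$. We first show that, for fixed $v\in E^N$,
$$\mathbb E\Big\|\sum_{n\in J}(1_A(n)-t)v_n\Big\|\le 2c\,(2\min\{t,1-t\})^{1/q}\rho_J(v). \tag{2.2}$$
Passing to the complement of $A$ if necessary, we may assume $t\le1/2$. By symmetrization, the left side is at most $2\mathbb E\rho_A(v)$. Put $k=\lfloor1/t\rfloor\ge1/(2t)$. Take independent variables $u_n$ uniform on $[0,1]$, and let $A_j=\{n\in J:(j-1)t\le u_n<jt\}$ for $j\le k$. These sets are disjoint, and each is distributed as $A$. By Hölder's inequality and (2.1),
$$\mathbb E\rho_A(v)=\mathbb E\,\frac1k\sum_{j=1}^k\rho_{A_j}(v)\le c\,k^{-1/q}\rho_J(v).$$
This gives (2.2).

Now put $w_t(A)=t^{|A|}(1-t)^{|J\setminus A|}$ and $f_t=\sum_{A\subset J}w_t(A)\mathbb E_Af$. Then $f_0=f$, $f_1=\mathbb E_Jf$ and
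$$t(1-t)\frac{df_t}{dt}=\sum_{n\in J}\sum_{A\subset J}w_t(A)(1_A(n)-t)\,\mathbb E_Af.$$
In the $n$-th inner sum we may replace $f$ by $h_n$. Indeed, for $n\notin A$, the contributions of $f-h_n$ at $A$ and at $A\cup\{n\}$ cancel. Each $\mathbb E_A$ is a contraction on $L^1$, so (2.2) yields
$$\mathbb E\Big\|\frac{df_t}{dt}\Big\|\le\frac{2c\,(2\min\{t,1-t\})^{1/q}}{t(1-t)}\,\mathbb E\rho_J(h).$$
The integral of the fraction over $(0,1)$ is at most $8c\int_0^{1/2}(2t)^{1/q}\,dt/t=8qc$. □

We also need a classical form of the mean ergodic theorem; compare [8].

**Lemma 2.3.** *Let $C$ be a nonempty bounded closed convex subset of a reflexive space, let $R:C\to C$ be affine and nonexpansive, and let $U=(1-b)I+bR$ with $0<b<1$. Then $U^nx$ converges strongly to a point $Px\in F(U)$ for each $x\in C$. The mapping $P$ is affine and nonexpansive, and $PU=P$.*

*Proof.* By Ishikawa's theorem [14], $U^{n+1}x-U^nx\to0$. Let $y$ be a weak subsequential limit of $\{U^nx\}$. The graph of $U$ is weakly closed, so $Uy=y$. Given $\varepsilon>0$, some convex combination $z$ of the points $U^jx$ satisfies $\|z-y\|<\varepsilon$. Then $\|U^nz-y\|<\varepsilon$ for all $n$, while $U^nz-U^nx\to0$ because $U$ is affine. Hence $U^nx\to y$. The properties of $P$ follow by passing to the limit. □

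We now describe the general iteration. Fix $b\in(0,1)$. Let $\{R_s:s\in\Sigma\}$ be affine nonexpansive self-mappings of $C$, indexed by a measurable space, such that $s\mapsto R_sx$ is a pointwise limit of simple functions for each $x\in C$. Let $\omega_1,\omega_2,\dots$ be independent random elements of $\Sigma$. For a nonrandom $x_1\in C$, define
$$T_n=(1-b)I+bR_{\omega_n},\qquad x_{n+1}=T_nx_n. \tag{2.3}$$
This is what we mean by *uniformly averaged* mappings. We always assume that $C$ is bounded or that the $R_s$ have a common fixed point. Then
$$U_nx=\mathbb E\,T_nx$$
defines an affine nonexpansive self-mapping of $C$. If the $\omega_n$ are identically distributed, we write $U$ for $U_n$. It has the form considered in Lemma 2.3.

The scheme (1.1), with affine $S,T$ and independent pairs $(\alpha_n,\beta_n)$ in $[0,b]\times[0,1]$, is the case $\Sigma=[0,b]\times[0,1]$ and
$$R_{(\alpha,\beta)}=\Big(1-\frac\alpha b\Big)I+\frac\alpha b\,S[\beta T+(1-\beta)I]. \tag{2.4}$$

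## 3. Strong convergence theorems

We begin with the estimate on which all our convergence theorems rest. Fix $N$ and put $f=x_{N+1}=T_N\cdots T_1x_1$. Let $f^{(n)}$ be the same product with $T_n$ omitted. Let $f_J$ be the product in which $T_n$ is replaced by $U_n$ for all $n\in J$. Since the mappings are affine and independent, $f_J=\mathbb E_Jf$. For related uses of $K$-convexity on the discrete cube, see [10] and [20].

**Theorem 3.1.** *Let $E$ have nontrivial type and cotype $q$, let $C$ have finite diameter $D$, and let $\{x_n\}$ be given by (2.3). There is a constant $M$, depending only on $E$, $q$ and $b$, for which the following hold:*

(i) *for every value of $(\omega_1,\dots,\omega_N)$,*
$$\sum_{n=1}^N\|f-f^{(n)}\|^q\le(MD)^q;$$

(ii) *for all disjoint subsets $J_1,\dots,J_k$ of $\{1,\dots,N\}$,*
$$\sum_{j=1}^k\big(\mathbb E\|f-f_{J_j}\|\big)^q\le(MD)^q.$$

*Proof.* Put $h_n=f-f^{(n)}$, and let $K$ be as in Lemma 2.1. We claim that, for every value of $\omega$,
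$$\rho(h)\le\frac{KD}{1-b}. \tag{3.1}$$
Fix $\omega$. For $\xi\in\{0,1\}^N$ put
$$g(\xi)=R_{\omega_N}^{\xi_N}\cdots R_{\omega_1}^{\xi_1}x_1-x_1,$$
so that $\|g\|\le D$. Let the $\xi_n$ be independent and equal to $1$ with probability $b$, and let $\xi'$ be an independent copy of $\xi$. Since the mappings are affine,
$$f-x_1=\mathbb E\,g(\xi),\qquad f^{(n)}-x_1=\mathbb E[g(\xi)\mid\xi_n=0].$$
Hence $h_n=b\big(\mathbb E[g\mid\xi_n=1]-\mathbb E[g\mid\xi_n=0]\big)$, that is,
$$(1-b)h_n=\mathbb E[(\xi_n-b)g(\xi)]=\mathbb E[(\xi_n-\xi_n')g(\xi)].$$
For $\delta\in\{-1,1\}^N$, let $\xi^\delta_n=\xi_n$ if $\delta_n=1$ and $\xi_n^\delta=\xi_n'$ otherwise. The pair $(\xi^\delta,\xi^{-\delta})$ is distributed as $(\xi,\xi')$, and $\xi^\delta_n-\xi^{-\delta}_n=\delta_n(\xi_n-\xi_n')$. Averaging over $\delta$, we get
$$(1-b)h_n=\mathbb E[(\xi_n-\xi'_n)v_n(\xi,\xi')],\qquad v_n(\xi,\xi')=2^{-N}\sum_\delta\delta_ng(\xi^\delta).$$
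Lemma 2.1 (iii) gives $\rho(v(\xi,\xi'))\le KD$. Since $\xi_n-\xi_n'\in\{-1,0,1\}$ and $\rho$ is a norm, (3.1) follows.

Let $c$ be the cotype constant and put $M=8qc^2K/(1-b)$. Then (i) follows from (3.1) and the definition of cotype. Since $f-h_n=f^{(n)}$ does not depend on $\omega_n$, Lemma 2.2, (2.1) and (3.1) give
$$\Big(\sum_j\big(\mathbb E\|f-f_{J_j}\|\big)^q\Big)^{1/q}\le8qc\,\mathbb E\Big(\sum_j\rho_{J_j}(h)^q\Big)^{1/q}\le8qc^2\,\mathbb E\rho(h)\le MD.$$
This proves (ii). □

The constant in (ii) does not depend on the sizes of the sets $J_j$. Thus, among many disjoint blocks of steps, however long, at least one can be replaced by its expectation with little effect. This leads to the main theorem of the section.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a Banach space of nontrivial type. Let $T_n$ be given by (2.3), and suppose that $F=\bigcap_sF(R_s)$ is nonempty. Then the following are equivalent:*

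(i) *for all $m\ge1$ and $x\in C$, the sequence $\{U_n\cdots U_mx\}_{n\ge m}$ converges strongly to a point of $F$;*

(ii) *for all $m\ge1$ and $x\in C$, almost surely the sequence $\{T_n\cdots T_mx\}_{n\ge m}$ converges strongly to a point of $F$.*

*Proof.* Let $x\in C$ and $p\in F$. The set $\{y\in C:\|y-p\|\le\|x-p\|\}$ is invariant under every $R_s$ and has finite diameter $D$. We have $U_n\cdots U_mx=\mathbb E\,T_n\cdots T_mx$, and $F$ is closed and convex. So (ii) implies (i) by dominated convergence.

Assume (i). After shifting the indices, we may take $m=1$ and $x_1=x$. Put $d(y)=\operatorname{dist}(y,F)$. Then $d(T_ny)\le d(y)$ for all $n$ and $y$. Let $\varepsilon>0$ and $k\ge1$. By (i) and dominated convergence, we can choose successively $1=m_1<m_2<\dots<m_{k+1}$ such that
$$\mathbb E\,d(U_{m_{j+1}-1}\cdots U_{m_j}x_{m_j})<\varepsilon,\qquad j=1,\dots,k.$$
Put $N=m_{k+1}$ and $J_j=\{m_j,\dots,m_{j+1}-1\}$. Then
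$$f_{J_j}=T_N\cdots T_{m_{j+1}}U_{m_{j+1}-1}\cdots U_{m_j}x_{m_j},$$
and hence $\mathbb E\,d(f_{J_j})<\varepsilon$ for every $j$. By Theorem 3.1, $\mathbb E\|x_{N+1}-f_{J_j}\|\le MDk^{-1/q}$ for some $j$. Therefore
$$\mathbb E\,d(x_{N+1})\le\varepsilon+MDk^{-1/q}.$$
Since $\varepsilon$ and $k$ are arbitrary and $\{d(x_n)\}$ is nonincreasing, $d(x_n)\to0$ almost surely. For $n\ge l$ and $w\in F$ we have
$$\|x_n-x_l\|\le\|x_n-w\|+\|x_l-w\|\le2\|x_l-w\|,$$
so that $\|x_n-x_l\|\le2d(x_l)$. Hence $\{x_n\}$ is almost surely a Cauchy sequence, and its limit belongs to $F$. □

For identically distributed mappings in a reflexive, strictly convex space, the condition on the expectations can be dispensed with.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a reflexive, strictly convex Banach space of nontrivial type. Let $\{x_n\}$ be given by (2.3), where the $\omega_n$ have a common distribution $\nu$ and the $R_s$ have a common fixed point. Then, almost surely, $\{x_n\}$ converges strongly to a point of*
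$$\{y\in C:R_sy=y\text{ for }\nu\text{-almost every }s\}.$$

*Proof.* Let $p$ be a common fixed point. The smallest closed convex set which contains $x_1,p$ and is invariant under all $R_s$ is bounded and separable. We replace $C$ by this set.

Let $y\in F(U)$ with $y\ne p$, and take $\varphi\in E^*$ with $\|\varphi\|=1$ and $\varphi(y-p)=\|y-p\|$. We have $\|T_1y-p\|\le\|y-p\|$ and $\mathbb E\varphi(T_1y-p)=\|y-p\|$. Hence $\varphi(T_1y-p)=\|y-p\|$ almost surely. By strict convexity, $T_1y=y$ almost surely.

Applying this to a countable dense subset of $F(U)$ and removing a null set from $\Sigma$, we obtain $F(U)=\bigcap_sF(R_s)$. The conclusion now follows from Lemma 2.3 and Theorem 3.2. □

We next return to a pair of mappings. The following theorem applies in particular to every uniformly convex space.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a reflexive, strictly convex Banach space of nontrivial type. Let $S,T$ be affine nonexpansive self-mappings of $C$ with a common fixed point, and let $x_1\in C$. Suppose that the pairs $(\alpha_n,\beta_n)$ are independent and identically distributed in $[0,b]\times[0,1]$, where $0<b<1$, and that*
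$$\mathbb E[\alpha_1\beta_1]>0,\qquad\mathbb E[\alpha_1(1-\beta_1)]>0.$$
*Then, almost surely, the sequence (1.1) converges strongly to a common fixed point of $S$ and $T$. In particular, for $0<a<b<1$, this holds for almost all sequences $\{\alpha_n\},\{\beta_n\}$ in $[a,b]$, with respect to the product of the normalized Lebesgue measures.*

*Proof.* Use (2.4), and put $\bar\alpha=\mathbb E\alpha_1$ and $\bar\beta=\mathbb E[\alpha_1\beta_1]/\bar\alpha$. Both numbers lie in $(0,1)$. Since $S$ is affine,
$$U=(1-\bar\alpha)I+\bar\alpha S[\bar\beta T+(1-\bar\beta)I].$$
As observed in [21, Section 3], $F(U)=F(S)\cap F(T)$. Indeed, if $Uy=y$ and $p$ is a common fixed point, then
$$\|y-p\|\le\|\bar\beta(Ty-p)+(1-\bar\beta)(y-p)\|,\qquad\|Ty-p\|\le\|y-p\|.$$
Strict convexity gives $Ty=y$, and then $Sy=y$. Since $F(S)\cap F(T)\subset\bigcap_sF(R_s)\subset F(U)$, these three sets coincide. Lemma 2.3, applied to the intersections of $C$ with balls centered at $p$, gives condition (i) of Theorem 3.2. □

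**Remark 3.5.** In a Hilbert space, the implication (i) ⇒ (ii) of Theorem 3.2 also follows from a familiar variance computation. With $y_n=U_{n-1}\cdots U_mx_m$, orthogonality gives
$$\mathbb E\|x_{n+1}-y_{n+1}\|^2\le\mathbb E\|x_n-y_n\|^2+\mathbb E\|x_{n+1}-x_n\|^2,$$
and the last terms are summable. This computation needs quadratic estimates for both the smoothness and the convexity of the norm. It is therefore unavailable even in $L^p$ for $p\ne2$.

## 4. Convergence theorems in distribution

In this section we assume neither a common fixed point nor strict convexity. For bounded random vectors $X,Y$, the Kantorovich distance between their distributions is
$$W(X,Y)=\sup|\mathbb E\varphi(X)-\mathbb E\varphi(Y)|,$$
where $\varphi$ runs over the real $1$-Lipschitz functions on $E$. It depends only on the two distributions, and $W(X,Y)\le\mathbb E\|X-Y\|$. Convergence in $W$ implies convergence in distribution for the norm topology.

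**Theorem 4.1.** *Let $C$ be a nonempty bounded closed convex subset of a reflexive Banach space of nontrivial type. Let $\{x_n\}$ be given by (2.3) with identically distributed $\omega_n$. Then there is a $C$-valued random vector $y$ such that $W(x_n,y)\to0$.*

*Proof.* Let $P$ be as in Lemma 2.3. Since $P$ is affine,
$$\mathbb E[Px_{n+1}\mid\omega_1,\dots,\omega_{n-1}]=PUx_n=Px_n.$$
So $\{Px_n\}$ is a bounded martingale. It converges in $L^1$ to a random vector $z$ with values in $F(U)$. Let $\{T_n'\}$ be an independent copy of $\{T_n\}$ and put
$$y_r=T_1'T_2'\cdots T_r'z.$$
Since $Uz=z$, the sequence $\{y_r\}$ is also a bounded martingale. Let $y$ be its limit in $L^1$.

Let $\varepsilon>0$ and $k\ge1$. Choose $m_1$ such that $\mathbb E\|Px_m-z\|<\varepsilon$ for all $m\ge m_1$. Then choose $m_1<m_2<\dots<m_{k+1}$ such that
$$\mathbb E\|U^{m_{j+1}-m_j}x_{m_j}-Px_{m_j}\|<\varepsilon,\qquad j=1,\dots,k.$$
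Let $N\ge m_{k+1}$. By Theorem 3.1 with $J_j=\{m_j,\dots,m_{j+1}-1\}$, there is $j\le k$ such that
$$\mathbb E\|x_{N+1}-T_N\cdots T_{m_{j+1}}Px_{m_j}\|\le MDk^{-1/q}+\varepsilon.$$
Put $r=N-m_{j+1}+1$. The vector $T_N\cdots T_{m_{j+1}}Px_{m_j}$ has the same distribution as $T_1'\cdots T_r'Px_{m_j}$, and the latter is within $\varepsilon$ of $y_r$ in $L^1$. Thus
$$W(x_{N+1},y)\le MDk^{-1/q}+2\varepsilon+\sup_{r>N-m_{k+1}}\mathbb E\|y_r-y\|.$$
Let $N\to\infty$, and then let $k\to\infty$ and $\varepsilon\to0$. □

By (2.4), Theorem 4.1 applies to (1.1) for any two affine nonexpansive self-mappings of $C$ and any independent, identically distributed pairs $(\alpha_n,\beta_n)$ in $[0,b]\times[0,1]$.

We now discuss asymptotic regularity. For fixed $b$, let $\Delta_n(E)$ be the supremum of $W(x_n,x_{n+1})$ over all schemes (2.3) with identically distributed $\omega_n$ on subsets of $E$ of diameter at most $1$. Clearly $\Delta_n(E)\le b$. For a single mapping, $W(x_n,x_{n+1})=\|x_n-x_{n+1}\|$, which is $O(n^{-1/2})$ uniformly in all normed spaces by Baillon and Bruck [2]. For random mappings the answer depends on the space. The lower bounds below use finite families whose size grows with $n$.

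**Theorem 4.2.** *For a Banach space $E$ and all $n\ge1$, the following hold:*

(i) *if $E$ has nontrivial type and cotype $q$, then $\Delta_n(E)\le Mn^{-1/q}$;*

(ii) *if $2\le q<\infty$ and $\ell_q$ is finitely representable in $E$, then $\Delta_n(E)\ge\frac b{2e}\,n^{-1/q}$;*

(iii) *if $E$ does not have nontrivial type, then $\Delta_n(E)=b$.*

*Consequently, $\Delta_n(E)\to0$ if and only if $E$ has nontrivial type. If such a space is infinite dimensional, then*
$$\lim_{n\to\infty}\frac{\log\Delta_n(E)}{\log n}=-\frac1{q_E}.$$

*Proof.* Apply Theorem 3.1 (i) with $N=n$. For some $j\le n$ we have $\mathbb E\|x_{n+1}-f^{(j)}\|\le Mn^{-1/q}$. Since $f^{(j)}$ is distributed as $x_n$, we obtain (i).

For the lower bounds, consider a scheme with finitely many mappings $R_j$ on the unit ball of a finite dimensional space $X$. Suppose that, for every $\varepsilon>0$, we can regard $X$ as a subspace of $E$ with $\|\cdot\|_X\le\|\cdot\|_E\le(1+\varepsilon)\|\cdot\|_X$. The mappings $(1+\varepsilon)^{-1}R_j$ preserve the ball and are nonexpansive for the norm of $E$. Rescaling and letting $\varepsilon\to0$, we get
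$$\Delta_n(E)\ge\tfrac12W_X(x_n,x_{n+1})\ge\tfrac12\,\mathbb E\operatorname{dist}_X(x_{n+1},Z), \tag{4.1}$$
where $Z$ is the set of possible values of $x_n$. In both examples below, the $\omega_i$ are uniform on $\{1,\dots,m\}$. Thus $\omega_1,\dots,\omega_n$ are distinct with probability tending to $1$ as $m\to\infty$.

To prove (ii), let $X=\ell_q^m$, $x_1=0$, $\theta=(1-1/n)^{1/q}$ and
$$R_jx=\theta\,(x-x(j)e_j)+n^{-1/q}e_j.$$
These mappings are affine and nonexpansive, and they preserve the unit ball. Every point of $Z$ has at most $n-1$ nonzero coordinates. If $\omega_1,\dots,\omega_n$ are distinct, then $x_{n+1}$ has $n$ coordinates which are at least $b\,n^{-1/q}\theta^{n-1}\ge(b/e)n^{-1/q}$. So (ii) follows from (4.1).

To prove (iii), let $X$ be the $\ell_1$-space with basis $\{e_A:A\subset\{1,\dots,m\}\}$. By Lemma 2.1 (i), we may use (4.1). Let $x_1=e_\emptyset$ and let $R_j$ be linear with $R_je_A=e_{A\cup\{j\}}$. Every point of $Z$ is a probability vector carried by the subsets of a set with at most $n-1$ elements. If $\omega_1,\dots,\omega_n$ are distinct, the probability vector $x_{n+1}$ gives mass $b$ to $\{A:\omega_i\in A\}$ for each $i\le n$. Hence its distance from $Z$ is at least $2b$, and (iii) follows.

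The last assertions follow from (i)–(iii) and Lemma 2.1. □

For example, $\Delta_n(L^p[0,1])$ is exactly of order $n^{-1/\max\{p,2\}}$ for $1<p<\infty$, whereas $\Delta_n(L^1[0,1])=b$ for all $n$.

## 5. Nonconvergence theorems

In this section we show that two restrictions in Theorem 3.4 cannot be removed. First, the exceptional set of coefficients can be nonempty. As in [16], the iterates will pass close to the successive vectors of an orthonormal sequence.

**Theorem 5.1.** *Let $0<a<b<1$. There are orthogonal operators $S,T$ on $\ell_2$, a point $x_1$ and coefficients $\alpha_n=a$, $\beta_n\in\{a,b\}$ for which (1.1) does not converge strongly.*

*Proof.* Put $\theta_k=2^{-k-1}\pi$. Define skew-adjoint operators $A_0,A_1$ by $A_0e_1=0$ and
$$A_ie_k=\theta_ke_{k+1},\qquad A_ie_{k+1}=-\theta_ke_k\qquad(k\ge1,\ k\equiv i\bmod2).$$
Define skew-adjoint $B_0,B_1$ by
$$a[(1-a)B_0+aB_1]=A_0,\qquad a[(1-b)B_0+bB_1]=A_1,$$
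and put $S=e^{B_0}$, $T=e^{-B_0}e^{B_1}$. One step of (1.1) is the contraction
$$V_i=(1-a)I+a(1-\beta)e^{B_0}+a\beta e^{B_1},$$
where $\beta=a$ for $i=0$ and $\beta=b$ for $i=1$.

For skew-adjoint $B$ we have $\|e^By-y-By\|\le\frac12\|B^2y\|$. Each of $A_0,A_1,B_0,B_1$ maps $e_k$ into the span of its two neighbors, with coefficients $O(2^{-k})$. Hence there is $L$ such that
$$\|V_iy-e^{A_i}y\|\le L4^{-k}\|y\|\qquad\text{for }y\in\operatorname{span}\{e_k,e_{k+1}\}.$$
For $i\equiv k\bmod 2$, the operator $e^{A_i}$ rotates this plane through the angle $\theta_k$. Summing the errors of $2^k$ steps, we get $\|V_i^{2^k}e_k-e_{k+1}\|\le L2^{-k}$.

Choose $k_0$ with $\sum_{k\ge k_0}L2^{-k}\le1/2$ and put $x_1=e_{k_0}$. For $k=k_0,k_0+1,\dots$ in turn, apply $V_{k\bmod2}$ exactly $2^k$ times. After the $k$-th block the iterate is within $1/2$ of $e_{k+1}$. So $\{x_n\}$ is not a Cauchy sequence. □

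Finally, we show that the type assumption cannot be omitted. The norm below is modeled on that of Baernstein [1]. The correlation test in the proof is related to the alignment tests used for the deletion channel in [13].

**Theorem 5.2.** *There are a reflexive, strictly convex Banach space $E$ with Opial's condition, linear contractions $S,T$ on $E$ and a point $x_1\in E$ with the following property. If $0<a<b<1$ and all $\alpha_n,\beta_n$ are independent and uniform on $[a,b]$, then almost surely (1.1) converges weakly to $0$ but does not converge strongly.*

*Proof.* We first construct the space. Let $G$ be the set of finite words in the letters $0,1$, including the empty word, and let $|w|$ be the length of $w$. Call $A\subset G$ *thin* if, for all words $w,w',v$,
$$wv\in A\ \text{ and }\ w'v\in A\quad\Longrightarrow\quad|w'|\le2|w|.$$
Singletons are thin, and so are subsets of thin sets. Let $E$ be the space of all $x:G\to\mathbb R$ for which
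$$\|x\|^2=\sum_{w\in G}x(w)^2+\sup\sum_{j}\Big(\sum_{w\in A_j}|x(w)|\Big)^2$$
is finite, the supremum being taken over finite families of disjoint thin sets. The first term makes the norm strictly convex.

Let $G_0$ consist of the empty word, let $G_j=\{w:2^{j-1}\le|w|<2^j\}$ for $j\ge1$, and let $x^j$ be the restriction of $x$ to $G_j$. Taking $v$ empty, we see that each thin set lies in some $G_j\cup G_{j+1}$. Hence
$$\sum_j\|x^j\|^2\le\|x\|^2\le2\sum_j\|x^j\|^2.$$
So $E$ is isomorphic to an $\ell_2$-sum of finite dimensional spaces and is reflexive. Moreover, $\|x+y\|^2=\|x\|^2+\|y\|^2$ if $x$ is carried by $\bigcup_{i\le j}G_i$ and $y$ by $\bigcup_{i\ge j+2}G_i$. By approximation, $\|x+y_n\|^2-\|y_n\|^2\to\|x\|^2$ whenever $y_n\to0$ weakly. This gives Opial's condition, namely $\liminf\|y_n\|<\liminf\|x+y_n\|$ for $x\ne0$.

Let $w^*$ be the word $w$ with its last letter changed, the empty word being left fixed. Define
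$$Se_w=e_{w0},\qquad Te_w=e_{w^*}.$$
If $A$ is thin, it follows directly from the definition that $\{w:w0\in A\}$, $\{w^*:w\in A\}$ and $\{w0:w\in A\}$ are thin. The first two operations preserve disjointness, so $S$ and $T$ are contractions on $E$. Let $x_1$ be the basis vector of the one-letter word $0$.

Next we interpret the iterates. The $n$-th step of (1.1) sends $e_{u0}$ to
$$(1-\alpha_n)e_{u0}+\alpha_n(1-\beta_n)e_{u00}+\alpha_n\beta_ne_{u10}.$$
Given the coefficients, let $\xi_n,\eta_n\in\{0,1\}$ be independent with means $\alpha_n,\beta_n$. Let $n_1<n_2<\cdots$ be the indices with $\xi_n=1$, and put $\tau_i=\eta_{n_i}$. Let $u^N$ be the word $\tau_1\cdots\tau_{l_N}$, where $l_N=\xi_1+\dots+\xi_N$. By induction, $x_{N+1}$ is the conditional distribution of the word $u^N0$ given the coefficients. Since $\alpha_n\ge a$, the bounded sequence $\{x_n\}$ tends to $0$ in each coordinate, and hence weakly. It remains to bound its norm from below.

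Put $\lambda=(a+b)/2$ and $\sigma^2=\operatorname{Var}\beta_1>0$. Unconditionally, the $\xi_n$ are independent with mean $\lambda$. They are independent of the pairs $(\beta_n,\eta_n)$, which are themselves independent and identically distributed. By the law of the iterated logarithm, almost surely
$$l_N/N\to\lambda,\qquad n_i-i/\lambda=o(i^{2/3}). \tag{5.1}$$
For a word $u=u_1\cdots u_m$, put
$$Q_m(u)=\sum_{i=1}^m(u_i-\lambda)\sum_{\substack{n\ge1\\|n-(m+i)/\lambda|\le m^{2/3}}}(\beta_n-\lambda).$$
The function $Q_m$ is determined by the coefficients. We claim that almost surely
$$\frac1mQ_m(\tau_{m+1}\cdots\tau_{2m})\to\sigma^2,\qquad\frac1mQ_m(\tau_{2m+1}\cdots\tau_{3m})\to0. \tag{5.2}$$

Condition on a sequence $\{\xi_n\}$ satisfying (5.1). Each of the two values of $Q_m$ in (5.2) has the form
$$Y=\sum_{(k,n)\in\Lambda}(\eta_k-\lambda)(\beta_n-\lambda),$$
where $\Lambda$ is a fixed set of at most $3m^{5/3}$ pairs. A term has mean $\sigma^2$ if $k=n$ and mean $0$ otherwise. By (5.1), for large $m$ the set $\Lambda$ has exactly $m$ diagonal pairs in the first case and none in the second.

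By Burkholder's inequality [4] and Minkowski's inequality, there is an absolute constant $B$ such that real martingale differences satisfy
$$\Big\|\sum_j d_j\Big\|_{L^8}^2\le B\sum_j\|d_j\|_{L^8}^2.$$
The part of $Y$ with $k<n$ is the sum over $n$ of the martingale differences
$$(\beta_n-\lambda)\sum_{k<n,\ (k,n)\in\Lambda}(\eta_k-\lambda).$$
Applying the inequality to the outer and then to the inner sums bounds its squared $L^8$ norm by $B^2|\Lambda|$. The part with $k>n$ is treated in the same way, and one application suffices for the centered diagonal part. Thus $\|Y-\mathbb EY\|_{L^8}=O(m^{5/6})$, and so $\mathbb E|(Y-\mathbb EY)/m|^8=O(m^{-4/3})$. These numbers are summable, which proves (5.2).

For $r\ge1$, call a word $u$ *$r$-regular* if, for every $m\ge r$,
$$Q_m(u_{m+1}\cdots u_{2m})>\tfrac12\sigma^2m\quad\text{whenever }2m\le|u|,$$
$$Q_m(u_{2m+1}\cdots u_{3m})\le\tfrac12\sigma^2m\quad\text{whenever }3m\le|u|.$$
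By Fubini's theorem, for almost every choice of the coefficients, (5.1) and (5.2) hold with conditional probability one. Fix such a choice. There is $r$ such that, for all large $N$, with conditional probability at least $1/2$ the word $u^N$ is $r$-regular and has length in $[4\lambda N/5,\,6\lambda N/5]$. Divide the words with these two properties into $r$ classes according to their length modulo $r$. One class $A_N$ contains $u^N$ with conditional probability at least $1/(2r)$.

We show that $A_N$ is thin. Suppose that $wv,w'v\in A_N$ and $|w'|>2|w|$, and put $m=|w'|-|w|$. Then $m>|w|$, and $m$ is a positive multiple of $r$. Also $|wv|+m=|w'v|\le\frac32|wv|$, so that $2m\le|wv|$ and $3m\le|w'v|$. The letters of $wv$ in positions $m+1,\dots,2m$ belong to $v$. They are therefore the letters of $w'v$ in positions $2m+1,\dots,3m$. This contradicts the $r$-regularity of the two words.

Hence $\{u0:u\in A_N\}$ is thin, and
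$$\|x_{N+1}\|\ge\sum_{u\in A_N}x_{N+1}(u0)\ge\frac1{2r}$$
for all large $N$. So $\{x_n\}$ does not converge strongly. □
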